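# Online Learning with Slow Rebuilds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning when a new decision takes $\tau$ rounds to build. Deploying each decision as soon as it is finished is no better than receiving feedback $\tau$ rounds late, which multiplies a regret of order $\sqrt T$ by $\sqrt\tau$. We show that a player who keeps two copies, and may switch freely between finished copies, can do much better. Throughout, the adversary is oblivious and each cost function is revealed immediately.

For every finite decision set and every class of bounded costs, two buffers give regret at most twice the sequential Rademacher complexity plus $O(\tau)$ times an entropy integral. For binary classes of Littlestone dimension $\ell$ and $T\ge5\tau\ell$, the optimal regret on the worst class is $\Theta(\sqrt{\ell T}+\tau\ell\ln(T/\tau\ell))$, whereas immediate deployment costs $\Omega(\sqrt{\tau\ell T})$. The latency term is necessary for every finite regression class under the absolute loss, up to logarithmic factors and an additive $\tau$. The general strategy comes from the minimax theorem and is not efficient. For exponential weights, and for `follow-the-perturbed-leader` and gradient descent on linear costs, we give explicit versions.

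## 1 Introduction

A player has to answer $T$ requests. In round $t$ it answers with a decision $x_t$ from a set $K$, such as a search tree or a classifier, and then learns a cost function $f_t$ and pays $f_t(x_t)$. Its *regret* is $\sum_t f_t(x_t)-\min_{x\in K}\sum_t f_t(x)$. We write $R(T)$ for the best expected regret that can be guaranteed. In the standard problems, $R(T)$ is of order $\sqrt T$ [2, 3].

This game lets the player produce any decision instantly. Real decisions have to be built: a tree is computed by dynamic programming, and a classifier is trained and shipped. Requests keep arriving in the meantime.

Quanrud and Khashabi [1] meet this problem in their study of delayed feedback. They prove that standard algorithms have regret $O(\sqrt D)$, where $D$ is the sum of the delays. In their Appendix B, they propose serving requests from an old search tree while a new one is built, and swapping a pointer when the build ends. They account for the build time as a feedback delay, so builds of $\tau$ rounds give regret $O(\sqrt{\tau T})$.

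For delayed feedback, this rate cannot be improved. Weinberger and Ordentlich [4] showed that a delay of $\tau$ forces regret $\tau R(T/\tau)$. Later work gives general reductions and refined bounds for uneven delays [5, 6, 7], all subject to this lower bound. The same price appears when updates are blocked to save oracle calls [8]. Lazy algorithms [2, 9, 10] rebuild rarely, but they assume that a rebuild takes effect at once.

A slow build differs from late feedback, however. The player knows the recent costs and only lacks the means to act on them. It also has room for two trees. In this paper, we ask how much it gains by holding on to both and choosing between them at the last moment.

We use the following model. An oblivious adversary fixes the costs $f_1,\dots,f_T$ from a class $\mathcal C$, and positive integer *latencies* $d_1,\dots,d_T$. The player has two *buffers*, which it fills before the game. Round $t$ has three steps.

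1. If no build is in progress, the player may erase one buffer and start building any decision in it. The buffer is ready again in round $t+d_t$.
2. The player picks $x_t$ from a ready buffer.
3. The player pays $f_t(x_t)$ and sees $f_t$.

For a threshold $\theta$, let $D_\theta=\sum_{t:d_t>\theta}d_t$. For a distribution $p$ and a function $f$, we write $p(f)$ for the mean of $f$ under $p$.

Our main result, Theorem 3.1, applies to every finite $K$ and every class of bounded costs. It bounds the regret by a term that does not depend on the latencies, plus $O(\theta\Lambda+D_\theta/\theta)$, where $\Lambda$ is an entropy integral. The table lists what our upper and lower bounds give when every latency equals a divisor $\tau$ of $T$.

| Problem | Deploy on completion | Two buffers |
|---|---|---|
| $N\ge5$ experts, $T\ge\tau\ln N$ | $\Omega(\sqrt{\tau T\ln N})$ | $\Theta(\sqrt{T\ln N}+\tau\ln N)$ |
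| Worst finite class of Littlestone dimension $\ell$, $T\ge5\tau\ell$ | $\Omega(\sqrt{\tau\ell T})$ | $\Theta\big(\sqrt{\ell T}+\tau\ell\ln\frac{T}{\tau\ell}\big)$ |
| Linear costs on the unit ball of $\mathbb R^n$, $n\ge12$, $T\ge\tau n$ | $\Omega(\sqrt{\tau T})$ | $O(\sqrt T+\tau\sqrt{n\ln 2T})$ and $\Omega(\sqrt T+\tau\sqrt n)$ |

In each row, for a fixed problem size, builds may take almost $\sqrt T$ rounds without changing the order of the regret.

The closest earlier work that we know is by Bhaskara *et al.* [11]. Their player names two decisions and is told in advance which is better, and they obtain regret independent of $T$ for experts and linear costs. List classification [12] has a similar flavor. Our player gets no such advice, but Theorem 4.1 shows that their game measures the price of latency. Computing ahead on the strength of a slowly changing distribution is also used in parallel boosting [13]. We credit other tools where they are used.

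**Paper organization** Section 2 describes the build schedule and applies it to three standard algorithms. Section 3 proves the general upper bound. Section 4 proves lower bounds, which allow any number of buffers, and a characterization within a factor of 3 in a relaxed model. Section 5 lists open questions.

## 2 Late leaders with a spare

**The schedule** Fix an integer $\theta\ge1$ and a *shift* $\sigma\in\{0,\dots,\theta-1\}$. Round $t$ belongs to *epoch* $e(t)=\lceil(t+\sigma)/\theta\rceil$. A *cyclic player* gives the epochs the types $1,2,3$ in cyclic order, starting from a type of its choice.

- In an epoch of type 1, it rebuilds the first buffer and plays the second.
- In an epoch of type 2, it rebuilds the second buffer and plays the first.
- In an epoch of type 3, it chooses between the buffers in every round.

Builds start in the first round of an epoch. No build is needed in epoch 1, since the buffers are filled in advance. The *ideal run* of a cyclic player is its run when every latency equals $\theta$.

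**Sampling players** Suppose that a distribution $p_e$ is determined by the costs before epoch $e$, and set $p_e=p_1$ for $e\le0$. The *sampling player* picks the type of the first epoch uniformly at random and fills its buffers with independent samples from $p_1$. In a cycle that starts with epoch $e$, it builds two independent samples from $p_e$. Hence, for any fixed costs and any round of epoch $e$, the ideal run has

$$\text{one sample from }p_{e-1},\quad\text{two independent samples from }p_{e-2},\quad\text{or one sample from }p_{e-3},\tag{1}$$

each with probability $1/3$. The idea is to use the choice in the middle case to compensate for the staleness in all three.

**Theorem 2.1.** *For every integer $\theta\ge1$, there are explicit two-buffer players with the following expected regret under arbitrary latencies.*

*(i) If $|K|=N$ and the costs take values in $[0,1]$, the regret is $O(\sqrt{T\ln N}+\theta\ln N+D_\theta/\theta)$.*

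*(ii) If $K\subset\mathbb R^n$ is compact with $L_1$-diameter at most 1, and $f_t(x)=c_t\cdot x$ with $\|c_t\|_1\le1$, the regret is $O(\sqrt{T\ln2n}+\theta\ln2n+D_\theta/\theta)$.*

*(iii) If $K$ is a closed convex subset of the Euclidean unit ball, and $f_t(x)=c_t\cdot x$ with $\|c_t\|_2\le1$, the regret is $O(\sqrt T+\theta\sqrt{n\ln2T}+D_\theta/\theta)$.*

*A build is one linear optimization over $K$ in (ii), and one projection onto $K$ in (iii). In both cases the remaining work is $O(n)$ operations per round.*

Let $D=\sum_td_t$ and regard $n$ as a constant. Since $D_\theta\le D$, the choice $\theta=\lceil\sqrt D\rceil$ gives a bound of the familiar form $O(\sqrt D)$. If no latency exceeds $\sqrt T$, the choice $\theta=\lceil\sqrt T\rceil$ gives $O(\sqrt T)$, although $\sqrt D$ may be as large as $T^{3/4}$.

The proof uses two lemmas. The first reduces arbitrary latencies to the ideal run.

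**Lemma 2.2.** *Suppose that each cost varies by at most 2 over $K$, and that for every shift some cyclic player has expected regret at most $Q$ in its ideal run. Then some two-buffer player has expected regret at most $Q+8D_\theta/\theta$ under arbitrary latencies.*

*Proof.* Pick the shift uniformly at random and simulate the ideal run. Start each build that it orders, unless a build is still in progress. Play its decision when that is available, and any ready decision otherwise.

Call a round *spoiled* if it lies in $[s,s+d_s+3\theta)$ for some round $s\ge2$ that starts an epoch and has $d_s>\theta$. Each $s\ge 2$ starts an epoch with probability $1/\theta$, so the expected number of spoiled rounds is at most $4D_\theta/\theta$.

Let $t$ be unspoiled. Its ideal decision is either an initial decision that has not been erased, or was ordered in a round $s$ with $s+\theta\le t<s+3\theta$. In the latter case $d_s\le\theta$. No earlier build was in progress in round $s$, since such a build would have latency above $\theta$ and would spoil $t$. Thus the ideal decision is available in round $t$. Each spoiled round adds at most 2 to the regret. ∎

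The second lemma shows that two stale samples can imitate a fresh one. The observation that a choice between two samples realizes any density close to the original one appears in work on online thinning [14].

Consider an algorithm that plays $\Phi(z)$ in round $t$. Here $\Phi$ is a fixed map, and the *seed* $z$ has a positive density $q_t$ determined by $f_1,\dots,f_{t-1}$.

**Lemma 2.3.** *Suppose that $\int(|q_t-q_s|-q_s/10)_+\le\kappa$ whenever $|s-t|\le3\theta$. Then, for every shift, there is a sampling player whose seed in round $t$ of the ideal run is within total variation distance $2\kappa$ of $q_t$.*

*Proof.* Let $p_e$ be the density $q_s$ for the first round $s$ of epoch $e$. The player samples seeds, builds their images under $\Phi$, and remembers the seeds. For a round $t$ of epoch $e$, write $p=p_{e-2}$ and

$$\psi=\frac{3(q_t-p)-(p_{e-1}-p)-(p_{e-3}-p)}{p}.$$

Then $p(\psi)=0$. Let $\bar\psi$ be $\psi$ clipped to $[-\frac12,\frac12]$. The assumption, applied to the three differences, gives $p(|\psi-\bar\psi|)\le5\kappa$.

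When the player holds two seeds $z$ and $z'$, it selects $z$ with probability $\frac12(1+\bar\psi(z)-\bar\psi(z'))$. The selected seed has density $p\cdot(1+\bar\psi-p(\bar\psi))$. By (1), the overall density of the seed is

$$\tfrac13\big(p_{e-1}+p_{e-3}+p\cdot(1+\bar\psi-p(\bar\psi))\big).$$

With $\psi$ in place of $\bar\psi$, this expression equals $q_t$. The $L_1$ error is therefore at most $\frac23\cdot5\kappa\le4\kappa$. ∎

*Proof of Theorem 2.1.* By Lemma 2.2, it suffices to analyze the ideal run. Its expected cost depends only on the distribution of each $x_t$. If $q_{t+1}/q_t\in[e^{-\epsilon},e^\epsilon]$ with $\epsilon\le1/(32\theta)$, then $\kappa=0$ in Lemma 2.3, because $e^{3/32}<1.1$.

(i) Let $\Phi$ be the identity and $q_t(x)\propto\exp(-\epsilon\sum_{s<t}f_s(x))$. This is exponential weights, whose regret is at most $\epsilon^{-1}\ln N+\epsilon T$ [15]. Take $\epsilon=\min\{\sqrt{\ln N/T},1/(32\theta)\}$.

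(ii) Let $\Phi(z)\in\arg\min_{x\in K}z\cdot x$. The seed is $c_0+c_1+\dots+c_{t-1}$, where $c_0$ has density proportional to $e^{-\epsilon\|c_0\|_1}$. By the be-the-leader inequality [2], using the seed of round $t+1$ in round $t$ has expected regret at most $\mathbf E\|c_0\|_\infty\le(1+\ln n)/\epsilon$. Consecutive seeds are within total variation distance $\epsilon$, which adds at most $\epsilon T$. Take $\epsilon=\min\{\sqrt{\ln(2n)/T},1/(32\theta)\}$.

(iii) Let $\Phi(z)$ be the projection of $-z/\sqrt T$ onto $K$. The seed is again $c_0+\dots+c_{t-1}$, where $c_0$ now has independent centered Gaussian coordinates of standard deviation $100\theta\sqrt{\ln2T}$. This algorithm follows the leader with regularizer $c_0\cdot x+\frac{\sqrt T}2\|x\|_2^2$, and it moves by at most $1/\sqrt T$ per round. Its expected regret is thus at most $\frac32\sqrt T+2\mathbf E\|c_0\|_2$.

For $|s-t|\le3\theta$, the ratio $W=q_t/q_s$ is distributed under $q_s$ as $e^{aG-a^2/2}$, where $G$ is standard normal and $a\le0.03/\sqrt{\ln2T}$. The event $|W-1|>1/10$ requires $|G|>3\sqrt{\ln2T}$. Since $\mathbf E(W-1)^2\le1$, the Cauchy–Schwarz inequality gives $\kappa\le1/T$. The imitation therefore adds at most 4 to the regret. ∎

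## 3 Two buffers for every problem

**Sequential complexities** Lemma 2.3 needs an algorithm with a slowly changing density, and a general problem does not come with one. In this section, $K$ is any finite set and $\mathcal C$ is any class of functions $K\to[-1,1]$. The bounds do not depend on $|K|$.

The *sequential Rademacher complexity* of $\mathcal C$ is

$$\mathrm{Rad}_T=\sup\ \mathbf E\max_{x\in K}\sum_{t=1}^T\varepsilon_tf_t(x),$$

where the $\varepsilon_t$ are independent random signs, and the supremum is over all rules that choose $f_t\in\mathcal C$ from $\varepsilon_1,\dots,\varepsilon_{t-1}$. If $\mathcal C=-\mathcal C$, then $\mathrm{Rad}_T\le R(T)$, since the adversary can play $-\varepsilon_tf_t$. Rakhlin, Sridharan and Tewari [16] show that every random sequence of costs, with $\bar f_t=\mathbf E[f_t\mid f_1,\dots,f_{t-1}]$, satisfies

$$\mathbf E\max_{x\in K}\sum_{t=1}^T\big(\bar f_t(x)-f_t(x)\big)\le2\,\mathrm{Rad}_T.\tag{2}$$

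Fix a set of *features* $\xi:K\to[-1,1]$ such that every cost has the form $f=\phi_f\circ\xi_f$, for a feature $\xi_f$ and a 1-Lipschitz map $\phi_f:[-1,1]\to[-1,1]$. The costs themselves can always serve as features. In supervised learning, each $x\in K$ is a hypothesis, and we use the features $x\mapsto x(\omega)$ for the instances $\omega$.

Consider a complete binary tree whose internal nodes each carry a feature $\xi$ and a number $a$. It is *$\gamma$-shattered* if, for every root-to-leaf path, some $x\in K$ has $\xi(x)\le a-\gamma/2$ at every left turn and $\xi(x)\ge a+\gamma/2$ at every right turn. The *sequential fat-shattering dimension* $\mathrm{fat}_\gamma$ is the largest depth of such a tree [16]. Define

$$\Lambda(m)=\int_0^1n_\gamma\ln\frac{em}{\gamma n_\gamma}\,d\gamma,\qquad n_\gamma=\min\{m,\mathrm{fat}_\gamma\},$$

where the integrand is 0 if $n_\gamma=0$.

**Theorem 3.1.** *Let $K$ be finite, let $\mathcal C$ be any class of costs with values in $[-1,1]$, and let $\theta\ge1$ be an integer. There is a two-buffer player whose expected regret, for all oblivious costs and latencies, is at most*

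$$2\,\mathrm{Rad}_T+O\big(\theta\,\Lambda(\lceil T/\theta\rceil)+D_\theta/\theta\big).$$

*The implied constant is universal.*

For a binary class of Littlestone dimension $\ell\ge1$ under the zero-one loss, $\mathrm{fat}_\gamma=\ell$ for all $\gamma\le1$, and $\mathrm{Rad}_T=O(\sqrt{\ell T})$ by Alon *et al.* [17]. If all latencies are at most $\tau\le T/\ell$, the regret is therefore

$$O\Big(\sqrt{\ell T}+\tau\ell\ln\frac{eT}{\tau\ell}\Big).\tag{3}$$

This player only uses hypotheses from the class, and it selects a buffer before seeing the instance.

If instead $\mathrm{fat}_\gamma$ grows like $\gamma^{-p}$, then up to logarithms the latency term is $\tau$ for $p\le1$ and $\tau^{1/p}T^{1-1/p}$ for $p>1$. This improves on $\sqrt{\tau T}$ when $p<2$.

**Guessing the comparator** We first show that the mean costs of an unknown decision can be guessed with a probability that is not too small. The construction adapts Littlestone's algorithm [18], the experts built from it [19, 20], and the fractional covers of [17]. We need it to handle mixtures of costs.

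It is convenient to use a variant of the dimension. Consider a complete binary tree whose internal nodes each carry a feature $\xi$, and whose two edges below each node carry numbers at distance at least $16\delta$. A decision $x$ *follows* an edge with number $a$ if $|\xi(x)-a|\le\delta$. For $V\subseteq K$, let $\dim_\delta(V)$ be the largest depth of such a tree in which every root-to-leaf path is followed by some $x\in V$. Set $\dim_\delta(\emptyset)=-1$ and $\dim_\delta=\dim_\delta(K)$. Taking midpoints shows that $\dim_\delta\le\mathrm{fat}_\delta$.

**Lemma 3.2.** *Let $\delta\in(0,1]$ and $r=\min\{2m,\dim_\delta\}$. There is a randomized forecaster that reads up to $2m$ finitely supported distributions $\nu_1,\nu_2,\dots$ on $\mathcal C$ and outputs a number after each one, with the following property. For every fixed input sequence and every $u\in K$, with probability at least $e^{-H_\delta}$, its $j$th output is within $20\delta$ of $\mathbf E_{f\sim\nu_j}f(u)$ for all $j$. Here*

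$$H_\delta=r\ln\frac{16em}{r\delta^3}\le8\,n_\delta\ln\frac{em}{\delta n_\delta},$$

*with $H_\delta=0$ if $r=0$.*

*Proof.* Fix a grid of at most $2/\delta$ points of $[-1,1]$ such that every number in $[-1,1]$ is within $\delta$ of the grid. Write $V[\xi,a]=\{x\in V:|\xi(x)-a|\le\delta\}$, and let $\hat a(V,\xi)$ be a grid point that maximizes $\dim_\delta(V[\xi,a])$.

If $V\ne\emptyset$ and a grid point $a$ is at distance at least $16\delta$ from $\hat a(V,\xi)$, then

$$\dim_\delta(V[\xi,a])<\dim_\delta(V).\tag{4}$$

Otherwise both grid points would preserve the dimension, and we could join their two trees under a new root.

The forecaster starts with $V=K$ and sets $\rho=r/(2m+r)$. On input $\nu$, it does one of two things.

- With probability $1-\rho$, it outputs $\mathbf E_{f\sim\nu}\,\phi_f(\hat a(V,\xi_f))$.
- With probability $\rho$, it outputs a uniformly random grid point. It also draws $f\sim\nu$ and another uniformly random grid point $a$, and replaces $V$ by $V[\xi_f,a]$.

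Suppose that $u\in V$. Call $f$ *wrong* if $|\xi_f(u)-\hat a(V,\xi_f)|>17\delta$, and call the step *critical* if the wrong costs have $\nu$-measure above $\delta$.

A noncritical step *succeeds* if the forecaster takes the first option. Its error is then at most $17\delta+2\delta$. A critical step *succeeds* if the forecaster takes the second option, outputs a number within $\delta$ of the target, draws a wrong $f$, and draws $a$ within $\delta$ of $\xi_f(u)$. This has probability at least $\rho\delta^3/4$. It keeps $u$ in $V$ and, by (4), lowers the dimension of $V$.

A run of successful steps therefore contains at most $r$ critical ones. By backward induction, all steps succeed with probability at least

$$(1-\rho)^{2m}\Big(\frac{\rho\delta^3}4\Big)^r\ge e^{-r}\Big(\frac{r\delta^3}{16m}\Big)^r=e^{-H_\delta}.$$

The stated bound on $H_\delta$ holds because $H_\delta$ increases with $r$ on $[0,2m]$, and $r\le2n_\delta$. ∎

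**Comparing the comparator with its posterior** Suppose now that the costs are random. A decision $u$ chosen in hindsight is correlated with them, while a sample from an earlier posterior of $u$ is not. The next lemma shows that the two incur nearly the same total of any nonnegative deviation, up to an additive $O(\Lambda(m))$. Its proof uses symmetrization with an offset, in the spirit of Rakhlin and Sridharan [21], separately at each level.

**Lemma 3.3.** *Let $\mathcal G_0\subseteq\mathcal G_1\subseteq\cdots$ be a filtration of a finite probability space. Let $u$ be a random element of $K$, and let $\mu_j$ be its distribution given $\mathcal G_{j-1}$. For $j=1,\dots,m'$, where $m'\le m$, let $\nu_j$ be a finitely supported distribution on $\mathcal C$ and let $b_j\in[-1,1]$, both $\mathcal G_j$-measurable. Fix a sign, and put*

$$h_j(x)=\big(\pm(\mathbf E_{f\sim\nu_j}f(x)-b_j)\big)_+,\qquad A=\mathbf E\sum_jh_j(u),\qquad B=\mathbf E\sum_j\mu_j(h_j).$$

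*Then $A\le\frac87B+O(\Lambda(m))$ and $B\le\frac87A+O(\Lambda(m))$.*

*Proof.* Using fresh randomness, draw $(\nu'_j,b'_j)$ from the distribution of $(\nu_j,b_j)$ given $\mathcal G_{j-1}$, and define $h'_j$ accordingly. Given $\mathcal G_{j-1}$, the function $h'_j$ is independent of $u$ and distributed as $h_j$. Hence $B=\mathbf E\sum_jh'_j(u)$. Let $N(s)$ count the indices with $h_j(u)>s$, and let $N'(s)$ count those with $h'_j(u)>s$.

Fix $s\in(0,2]$, and set $\beta=1/15$, $\lambda=\beta/3$ and $\delta=s/600$, so that $20\delta=\beta s/2$. For each $j$ in turn, feed $\nu_j$ and $\nu'_j$ to the forecaster of Lemma 3.2 in a uniformly random order. Substituting its outputs for the means gives estimates of $h_j(u)$ and $h'_j(u)$. Let $Y_j$ and $Y'_j$ indicate that these estimates exceed $s+\beta s/2$.

Condition on $\mathcal G_{j-1}$ and on all auxiliary randomness used before step $j$. The two pairs of step $j$ are then independent and identically distributed, and they are fed in random order. So $(Y_j,Y'_j)$ is exchangeable. Moreover,

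$$e^\lambda+e^{-\lambda(1+\beta)}\le2-\lambda\beta+3\lambda^2=2.$$

It follows that $\exp(\lambda(Y_j-(1+\beta)Y'_j))$ has conditional mean at most 1, and therefore

$$\mathbf E\exp\Big(\lambda\sum_j\big(Y_j-(1+\beta)Y'_j\big)\Big)\le1.\tag{5}$$

Next, condition on everything except the coins of the forecaster. With probability at least $e^{-H_\delta}$, all the estimates are within $\beta s/2$ of the truth. In that event, $\sum_jY_j\ge N((1+\beta)s)$ and $\sum_jY'_j\le N'(s)$. By (5),

$$\mathbf E\exp\Big(\lambda\big(N((1+\beta)s)-(1+\beta)N'(s)\big)\Big)\le e^{H_\delta}.$$

Jensen's inequality now gives $\mathbf EN((1+\beta)s)\le(1+\beta)\mathbf EN'(s)+45H_{s/600}$. Since $0\le h_j\le2$, integrating over $s$ yields

$$A=(1+\beta)\int_0^2\mathbf EN((1+\beta)s)\,ds\le(1+\beta)^2B+48\int_0^2H_{s/600}\,ds.$$

We have $(1+\beta)^2\le8/7$, and the last integral is $O(\Lambda(m))$ by Lemma 3.2. Exchanging the primed and unprimed variables proves the other inequality. ∎

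We can now prove the main theorem. Passing to a known prior and sampling from the posterior of the optimum is a standard route; see, for example, [22].

*Proof of Theorem 3.1.* Let $m=\lceil T/\theta\rceil$. If $\Lambda(m)=0$, every cost is constant on $K$ and there is nothing to prove. Otherwise we may assume that $\mathcal C$ is finite, since rounding the costs to a fine finite net in $\mathcal C$ changes the regret arbitrarily little. By Lemma 2.2, we may also fix the shift and consider the ideal run.

There are finitely many cost sequences and finitely many deterministic cyclic players. By the minimax theorem, it suffices to find, for each distribution over cost sequences, a randomized cyclic player with expected regret at most $2\,\mathrm{Rad}_T+O(\theta\Lambda(m))$.

Fix such a distribution, and let $u$ be the best decision in hindsight. Let $\mathcal H_e$ be the $\sigma$-field generated by the costs before epoch $e$, and let $p_e$ be the distribution of $u$ given $\mathcal H_e$. We use the sampling player for these distributions. When it has two decisions, it plays the one with the smaller value of $\bar f_t$.

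Define the centered function $w_t=\bar f_t-p_{e(t)-2}(\bar f_t)$. Since $x_t$ depends only on earlier costs and private coins, $\mathbf Ef_t(x_t)=\mathbf E\bar f_t(x_t)$. By (2), the expected regret is at most

$$2\,\mathrm{Rad}_T+\mathbf E\sum_t\big(w_t(x_t)-w_t(u)\big).\tag{6}$$

For independent $x,x'\sim p_{e(t)-2}$, Jensen's inequality shows that the mean of $|w_t(x)-w_t(x')|$ is at least $p_{e(t)-2}(|w_t|)$. Using (1) and the identity $\min\{a,b\}=\frac12(a+b-|a-b|)$, we obtain

$$\mathbf Ew_t(x_t)\le\mathbf E\Big[\frac13\sum_{i=1}^3p_{e(t)-i}(w_t)-\frac16\,p_{e(t)-2}(|w_t|)\Big].\tag{7}$$

The negative term is the gain from having a choice. We show that it pays for the staleness.

Let $w_t^+$ and $w_t^-$ be the positive and negative parts of $w_t$, and put

$$A^\pm=\mathbf E\sum_tw_t^\pm(u),\qquad B_i^\pm=\mathbf E\sum_tp_{e(t)-i}(w_t^\pm).$$

Fix $i\in\{1,2,3\}$, and let $t_1<t_2<\cdots$ be the rounds in one residue class modulo $4\theta$. Their epochs are $e_j=e_1+4(j-1)$. Set $\mathcal G_{j-1}=\mathcal H_{e_j-i}$, so that $\mu_j=p_{e_j-i}$. Let $\nu_j$ be the distribution of $f_{t_j}$ given the earlier costs, and let $b_j=p_{e_j-2}(\bar f_{t_j})$. Both are measurable with respect to $\mathcal G_j\supseteq\mathcal H_{e_j+1}$, so Lemma 3.3 applies. Summing over the $4\theta$ residue classes gives

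$$A^\pm\le\tfrac87B_i^\pm+\Gamma,\qquad B_i^\pm\le\tfrac87A^\pm+\Gamma,\qquad\text{where }\Gamma=O(\theta\Lambda(m)).$$

Consequently, for each $i$,

$$\begin{aligned}\mathbf E\sum_t\big(p_{e(t)-i}(w_t)-w_t(u)\big)&=(B_i^+-A^+)+(A^--B_i^-)\\&\le\tfrac17(A^++A^-)+2\Gamma\\&\le\tfrac8{49}(B_2^++B_2^-)+3\Gamma.\end{aligned}$$

The negative terms in (7) add up to $-\frac16(B_2^++B_2^-)$. Since $\frac8{49}<\frac16$, the second term of (6) is at most $3\Gamma$. ∎

## 4 The price of latency

**List players** In this section every latency equals $\tau$, and $T=m\tau$. We prove the lower bounds in a more generous model. A *$k$-list player* picks $x_t$ from a set $S_t$ of at most $k$ decisions. The set is determined by the player's coins and by $f_1,\dots,f_{t-\tau}$, while the choice within it may use all earlier costs. Let $R_k(T,\tau)$ be the minimax expected regret of such players.

A player with $k$ buffers is a $k$-list player, even if it runs builds in parallel. Indeed, whatever it plays in round $t>\tau$ was finished or under construction in round $t-\tau$. A player that always uses its most recently finished build is a 1-list player.

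In the *best-of-$k$ game*, studied for small $k$ in [11], there is no latency. The player names $k$ decisions and pays the smallest of their costs. Let $B_k(m)$ be the minimax regret of this game over $m$ rounds, so that $B_1=R$.

**Theorem 4.1.** *For every problem, $R_k(T,\tau)\ge\max\{R(T),\tau B_k(m)\}$. If $K$ is finite and $\mathcal C$ is compact and convex with $\mathcal C=-\mathcal C$, then also*

$$R_k(T,\tau)\le2R(T)+\tau B_k(m).$$

The two bounds are within a factor of 3. The case $k=1$, with the standard lower bounds on $R$ [15, 19], gives the middle column of the table. The upper bound uses surrogate costs similar to those in the constraint reduction of Cutkosky and Orabona [23].

*Proof.* A list player is an ordinary player, so its regret is at least $R(T)$. It also yields a strategy for the best-of-$k$ game. Repeat each cost $\tau$ times, and in step $i$ name the list $S_t$ for a uniformly random round $t$ of the $i$th block. This list depends only on earlier blocks. The strategy has at most $1/\tau$ times the regret of the list player, which proves the lower bound.

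For the upper bound, we define surrogate costs $g_t\in\mathcal C$ as deterministic functions of $f_1,\dots,f_{t-1}$. Run $\tau$ copies of a near-optimal best-of-$k$ strategy in rotation. The copy responsible for round $t$ proposes $S_t$ and is then fed $g_t$. Also run a near-optimal ordinary strategy on the costs $(f_t-g_t)/2\in\mathcal C$, and let $y_t$ be the distribution of its $t$th decision.

Let $Z_t$ be the set of all distributions on $K$ that arise by making a randomized selection from the random list $S_t$. This set is compact and convex, and $\min_{p\in Z_t}p(g)=\mathbf E\min_{x\in S_t}g(x)$. Let $(p_t,g_t)$ be a saddle point of

$$\min_{p\in Z_t}\max_{g\in\mathcal C}\big(p(g)-y_t(g)\big),$$

and select $x_t$ so that it has distribution $p_t$. The saddle point conditions give $p_t(g_t)=\mathbf E\min_{x\in S_t}g_t(x)$ and $p_t(f_t)-y_t(f_t)\le p_t(g_t)-y_t(g_t)$. So for every $u\in K$,

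$$p_t(f_t)-f_t(u)\le\Big[\mathbf E\min_{x\in S_t}g_t(x)-g_t(u)\Big]+\Big[y_t(f_t-g_t)-(f_t-g_t)(u)\Big].$$

Up to an arbitrarily small slack, the first brackets sum to at most $\tau B_k(m)$ and the second to at most $2R(T)$. ∎

**Explicit lower bounds** The next theorem matches the latency terms of Sections 2 and 3.

**Theorem 4.2.** *Let $k\ge2$ and $b=2k+1$.*

*(i) For every finite class $K$ of $[0,1]$-valued hypotheses, with costs $x\mapsto|x(\omega)-y|$ for instances $\omega$ and labels $y\in[0,1]$,*

$$R_k(T,\tau)\ge\tau\Big(\frac{c\,\Lambda(m)}{\ln^3(2m)\ln k}-1\Big),$$

*where $c>0$ is universal.*

*(ii) For every $\ell\ge1$ with $m\ge b\ell$, some finite binary class of Littlestone dimension $\ell$ has $R_k(T,\tau)\ge\frac12\tau\ell\lfloor\log_b(m/\ell)\rfloor$ under the zero-one loss. For $N$ experts, $R_k(T,\tau)\ge\frac12\tau\min\{m,\lfloor\log_bN\rfloor\}$.*

*(iii) For linear costs of Euclidean norm at most 1 on the unit ball of $\mathbb R^n$, we have $R_k(T,\tau)\ge\tau\sqrt{r/8}$, where $r=\min\{m,\lfloor n/(16\ln k)\rfloor\}$.*

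Part (ii) and the bound $R(T)=\Omega(\sqrt{\ell T})$ of [19] show that (3) is optimal for two buffers when $T\ge5\tau\ell$, including its logarithm. Part (iii) shows that in very high dimension, a slow build is as harmful as late feedback.

*Proof.* Divide the rounds into $m$ blocks of length $\tau$. Every list used in a block is determined by the earlier blocks and the player's coins.

(i) Fix $\delta\in(0,1]$ and a tree that witnesses $\dim_\delta$. Clip its edge numbers to $[0,1]$, so that sibling edges remain at least $14\delta$ apart. Choose a uniformly random root-to-leaf path and a decision $u$ that follows it. Each node of the path gives an example, consisting of its instance and the number on the chosen edge.

Let $s=\lceil8\ln7k\rceil$. Assign $s$ consecutive examples to each of the first $\min\{m,\lfloor\dim_\delta/s\rfloor\}$ blocks. Every round of such a block presents one of its $s$ examples, chosen independently and uniformly, so $u$ pays at most $\delta$. All later rounds are labeled exactly by $u$.

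Consider a hypothesis fixed before a block. At each of the block's nodes, it has loss at least $7\delta$ with conditional probability at least $1/2$. By Hoeffding's inequality, its average loss on the $s$ examples is at least $7\delta/4$, except with probability $e^{-s/8}$. With probability at least $6/7$, this holds for every member of $S_t$. Since $x_t$ is chosen before the example of round $t$ is drawn, its expected cost is at least $3\delta/2$. Hence

$$R_k(T,\tau)\ge\frac\tau2\Big(\frac Ms-1\Big),\qquad\text{where }M=\sup_{0<\delta\le1}\delta\min\{m,\dim_\delta\}.\tag{8}$$

It remains to compare $M$ with $\Lambda(m)$. Let $\gamma\in[1/m,1]$ and $\delta=\gamma/50$. Run the forecaster of Lemma 3.2, with the features as costs, along a uniformly random path in a $\gamma$-shattered tree of depth $n_\gamma$. An output with error at most $20\delta<\gamma/2$ predicts the next turn. So $e^{-H_\delta}\le2^{-n_\gamma}$, which gives $\gamma n_\gamma=O(M\ln2m)$. Therefore

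$$\Lambda(m)\le\int_0^{1/m}m\ln\frac e\gamma\,d\gamma+\ln(em^2)\int_{1/m}^1n_\gamma\,d\gamma=O\big((1+M)\ln^32m\big).$$

Substituting this into (8) proves (i).

(ii) Let $r\ge1$. Take $\ell$ disjoint sets of $b^r$ instances, and one dummy instance. A hypothesis labels exactly one instance of each set with 1, and everything else with 0. This class shatters $\ell$ instances. Predicting 0 except on known positive instances makes at most $\ell$ mistakes on any realizable sequence. So the Littlestone dimension is $\ell$.

The adversary treats the sets one after another, each in $r$ stages. A stage starts with a set $U$ of survivors, initially the whole set. It draws $|U|/b$ survivors without replacement and presents each, with label 1, for one block. The drawn instances are the survivors for the next stage.

A list labels at most $k$ survivors with 1. In each round, it therefore covers the current instance with probability at most $k/(|U|(1-1/b))$. In expectation, the player is correct in at most $\tau k/(b-1)=\tau/2$ rounds per stage. The hypothesis that picks the last survivor of each set is correct in $\tau$ rounds per stage. The regret is thus at least $\tau\ell r/2$.

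This construction uses $\ell(b^r-1)/(b-1)\le\ell b^r$ blocks, and the remaining blocks present the dummy instance. Taking $r=\lfloor\log_b(m/\ell)\rfloor$ proves the first claim. Taking $r=1$ uses $\ell$ blocks and $b^\ell$ hypotheses, which proves the second.

(iii) In each of the first $r$ blocks, repeat an independent uniformly random vector $v_i\in\{\pm n^{-1/2}\}^n$. Afterwards use the zero cost. By the subgaussian maximal inequality, the player gains at most $\sqrt{2\ln k/n}$ per round in expectation during these blocks, and so at most $\tau\sqrt{r/8}$ in total. By Khintchine's inequality, the best fixed point gains

$$\tau\,\mathbf E\Big\|\sum_iv_i\Big\|_2\ge\frac\tau{\sqrt n}\,\mathbf E\Big\|\sum_iv_i\Big\|_1\ge\tau\sqrt{r/2}.$$

The difference is $\tau\sqrt{r/8}$. ∎

*Remark* 4.3. In the setting of (i), suppose that the features have sequential Rademacher complexity $\varrho\ge1$. The contraction lemma of [20] states that composing them with 1-Lipschitz losses gives $\mathrm{Rad}_T=O(\varrho\ln^{3/2}2T)$, and random binary labels show that $R(T)\ge\varrho$. So for every such class, the optimal two-buffer regret is $R(T)+\tau\Lambda(T/\tau)$, up to factors polylogarithmic in $T$ and an additive $\tau$.

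## 5 Conclusion

Late feedback and slow builds have different prices. Late feedback forces regret $\tau R(T/\tau)$. Against an oblivious adversary, a slow build adds only $O(\tau\Lambda(T/\tau))$ to the Rademacher bound, provided that the player keeps a spare copy. For Littlestone classes, this additional term grows only logarithmically with $T$.

Several questions remain. The player of Theorem 3.1 is not efficient, and it would be useful to know when the choice between the buffers can be made from the costs of the two stored decisions alone. Our players take the threshold $\theta$ as a parameter and do not learn it. Finally, our upper bounds do not cover an adversary who reacts to the player's past decisions.

## References

[1] K. Quanrud and D. Khashabi. Online learning with adversarial delays. In *NIPS*, 2015.

[2] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Sys. Sci.*, 71:291–307, 2005.

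[3] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

[4] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 48(7):1959–1976, 2002.

[5] P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. In *ICML*, 2013.

[6] J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. In *AISTATS*, 2020.

[7] A. Ryabchenko, I. Attias, and D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.

[8] V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.

[9] S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *COLT*, 2010.

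[10] J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. In *COLT*, 2018.

[11] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. In *ITCS*, 2023.

[12] S. Moran, O. Sharon, I. Tsubari, and S. Yosebashvili. List online classification. In *COLT*, 2023.

[13] X. Lyu, H. Wu, and J. Yang. The cost of parallelizing boosting. In *SODA*, 2024.

[14] R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, and A. Ramdas. The power of online thinning in reducing discrepancy. *Probab. Theory Relat. Fields*, 174, 2019.

[15] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[16] A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Relat. Fields*, 161:111–153, 2015.

[17] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *STOC*, 2021.

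[18] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Mach. Learn.*, 2:285–318, 1988.

[19] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[20] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *J. Mach. Learn. Research*, 16:155–186, 2015.

[21] A. Rakhlin and K. Sridharan. Online non-parametric regression. In *COLT*, 2014.

[22] S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*, 2015.

[23] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018.
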